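\documentclass[conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Robust Global Exponential Tracking for Fully Actuated First Order Systems on Every Connected Matrix Lie Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logarithmic feedback is known to give global exponential tracking for fully actuated first order systems on matrix Lie groups whose exponential map is onto. We remove this hypothesis and strengthen the conclusion. On every connected matrix Lie group, a switched logarithmic controller with polynomially growing gains makes the matrix error decay at any prescribed exponential rate. One overshoot constant serves all initial states, and it can be taken arbitrarily close to the least possible. Bounded actuator disturbances of any size, and small measurement noise, enter the estimate linearly. For inputs held over a fixed sampling period, with piecewise constant reference velocities from a compact set, we show that an eigenvalue condition is necessary and sufficient for global exponential tracking. In that result the perturbations must be small, and the overshoot constant is polynomial in the norms of the initial error and its inverse.
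\end{abstract}

\section{Introduction}

Guiding a robot's hand, a satellite's attitude or a quantum gate along a prescribed motion is a tracking problem on a matrix Lie group $G$. When the velocity can be commanded in every direction, the natural feedback is the logarithm of the configuration error $g_{TD}$. Prabhu, Saxena and Sastry \cite{PSS} showed that this feedback, together with a feedforward term, makes $\log g_{TD}$ decay exponentially. Their theorem is global when the exponential map of $G$ is onto.

Three gaps remain. First, on groups such as $SL(2,\R)$, an open set of errors has no logarithm. Second, decay of the logarithm need not give a uniform bound on $\|g_{TD}-I\|$, and robustness is left open in \cite{PSS}. We show that both properties fail for the principal logarithm on $GL(2,\mathbb C)$. Third, the discrete time theorem of \cite{PSS} concerns small steps and is obtained by dropping second order terms.

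For every connected matrix Lie group and all $k,\eta>0$, we construct a switched controller for the fully actuated system such that
\[
\|g_{TD}(t)-I\|\le(1+\eta)C_G\,e^{-kt}\|g_{TD}(0)-I\|+C\delta
\]
from every initial state. Here $\delta$ measures the actuator disturbance, which may be large, and the measurement noise, which must be small. The constant $C_G$ depends only on the matrix group. We prove that it is always finite and that no controller can do better.

We then fix a sampling period $\Delta t$ and a compact set of reference velocities $v$, each held for one period. Exponential tracking, between samples as well as at them, is possible exactly when no $\Delta t\ad_v$ has an eigenvalue in $2\pi i\mathbb Z\setminus\{0\}$. It is then possible globally, with polynomial overshoot and under small perturbations. If only the sampling instants matter, the velocities are unrestricted and there are no perturbations, the exact condition is instead that the exponential map have dense image.

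Section \ref{sec:related} reviews earlier work and Section \ref{sec:background} collects the tools. The problem is stated in Section \ref{sec:formulation}. Section \ref{sec:local} gives a local estimate, from which Section \ref{sec:global} builds the main theorem. Section \ref{sec:discussion} compares it with the unswitched law, Section \ref{sec:discrete} treats sampling, and Section \ref{sec:examples} works out examples.

\section{Related Work}\label{sec:related}

Bullo and Murray studied logarithmic feedback on $SO(3)$ and $SE(3)$ \cite{BM}, and Lynch and Park give a first order version for manipulators \cite{LP}. The closest result to ours is the analysis of that law on general matrix groups in \cite{PSS}. Our controller reduces to it near the identity. Moving along shortest geodesics of an invariant metric is an elementary way to make the unperturbed invariant distance decay on any connected group. On noncompact groups, however, that distance is in general not comparable to the matrix error.

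Welde and Kumar obtain almost global asymptotic tracking on homogeneous spaces \cite{WK}. Hybrid feedback gives global exponential tracking on $SO(3)$ \cite{Lee}, global tracking on $SO(3)$ and $SE(3)$ \cite{WT}, and robust global asymptotic tracking on smooth manifolds \cite{Casau}. Recent work bounds the disturbed error on Lie groups through contraction metrics \cite{Lo} or reachable sets \cite{Huang}. Several of these papers treat second order or underactuated systems, which we do not. We know of no earlier uniform exponential estimate for the matrix error on all connected matrix groups, even without perturbations or an optimal constant.

Our switching scheme borrows the ordered patches of Ancona and Bressan \cite{AB} and the hysteresis of Prieur \cite{Prieur}. Prieur and Tr\'elat used hysteresis to obtain nearly time optimal feedback \cite{PT}. The additional ingredient here is the finiteness of $C_G$. Its proof uses the fact that products of triangular and compact groups are definable with the real exponential function, an idea that appears in the work of Onshuus and Post \cite{OP}.

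Pathological sampling periods for linear systems go back to Kalman, Ho and Narendra \cite{KHN}. McCarthy and Nielsen proved local sampled-data results on matrix Lie groups \cite{MN1}, and global stability results on solvable Lie algebras using a chain of ideals \cite{MN2}. We also use such a chain, together with the usual dilations of triangular matrices. Groups with dense exponential image were studied by Hofmann and Mukherjea \cite{HM}.

\section{Mathematical Background}\label{sec:background}

\subsection{Matrix Lie Groups}

Throughout, $G\ne\{I\}$ is a connected closed subgroup of $GL(n,\mathbb C)$, with real Lie algebra $\g$. We write $\|\cdot\|$ for the Frobenius norm and for the norm it induces on linear maps of $\g$. Put
\[
E(x)=\|x-I\|,\qquad \mu(x)=\max(\|x\|_{\rm op},\|x^{-1}\|_{\rm op}).
\]
Then $\mu\ge1$ is submultiplicative and $E\le2\sqrt n\,\mu$. Define
\[
m(x)=\inf_\gamma\max_s E(\gamma(s)),\qquad C_G=\sup_{x\ne I}\frac{m(x)}{E(x)},
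\]
where $\gamma$ runs over continuous paths in $G$ from $x$ to $I$. Thus $m(x)\ge E(x)$ is the peak error that cannot be avoided on the way to the identity. The identity $e^Xx-I=(e^X-I)x+(x-I)$ and the path $e^{sX}x$ give, for $X\in\g$,
\begin{equation}\label{eq:lip}
\begin{split}
1+E(e^Xx)&\le e^{\|X\|}(1+E(x)),\\
1+m(e^Xx)&\le e^{\|X\|}(1+m(x)).
\end{split}
\end{equation}
The letter $C$ denotes constants that may change from line to line. They never depend on the initial state or on the particular signals.

\subsection{The exponential and logarithmic maps}

Let $\phi(z)=(e^z-1)/z$. The derivative of $e^{X(t)}$ is $(\phi(\ad_X)\dot X)e^X$ \cite{Hall}. Call $X$ \emph{nonresonant} if $\ad_X$ has no eigenvalue in $2\pi i\mathbb Z\setminus\{0\}$. This says that $\phi(\ad_X)$ is invertible, so that $\exp$ is a local diffeomorphism at $X$.

Put $|x|=\inf\{\|X\|:X\in\g,\ e^X=x\}\in[0,\infty]$, and note that $|x^{-1}|=|x|$. Given $\epsilon\in(0,1]$, choose $\rho\in(0,1/100)$ so small that the following hold. The exponential maps the open ball of radius $10\rho$ in $\g$ diffeomorphically onto a neighbourhood of $I$ in $G$, with inverse $\log$. Moreover, for $\|X\|,\|Y\|\le3\rho$,
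\begin{gather}
\|\log(e^Xe^Y)-Y\|\le2\|X\|,\label{eq:prod}\\
\|\phi(\ad_X)^{-1}\|\le2,\qquad\|\Ad_{e^X}-\mathrm{id}\|\le3\|X\|,\label{eq:dexp}\\
(1+\epsilon)^{-1}\|X\|\le E(e^X)\le(1+\epsilon)\|X\|.\label{eq:comp}
\end{gather}
In particular $m(e^X)\le(1+\epsilon)\|X\|$ for such $X$. Also $m(x)\ge\rho/4$ whenever $|x|\ge\rho/2$, since every path from $x$ to $I$ meets the set $\{|\cdot|=\rho/2\}$.

\subsection{Algebraic groups and definable sets}

Regard $GL(n,\mathbb C)$ as a real algebraic group. Let $A$ be the identity component, in the usual topology, of the real Zariski closure of $G$. We use the following classical facts; see \cite{Borel,OV,Hochschild} for the first four.

\begin{itemize}
\item[(F1)] The commutator group $[A,A]$ lies in $G$ and is the identity component of a real algebraic group.
\item[(F2)] Each $X\in\operatorname{Lie}A$ is a sum $X'+X''$ of commuting elements of $\operatorname{Lie}A$, where $\exp(\R X')$ has compact closure and $X''$ has real spectrum.
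\item[(F3)] Some compact connected subgroup $\mathcal K\subset A$ contains a conjugate of every compact subgroup of $A$. Compact matrix groups are real algebraic.
\item[(F4)] The quotient of a linear algebraic group over $\R$ by a normal algebraic subgroup is linear algebraic, and the quotient map has closed image on real points. Hence, if $N\subset G$ is a normal unipotent real algebraic subgroup, some representation $\psi$ of $G$ embeds $G/N$ as a closed matrix group, with $\psi(x)$ a real polynomial function of $x$ and $x^{-1}$.
\item[(F5)] The real field with the exponential function is o-minimal \cite{Wilkie}. Every set definable in it is therefore a finite union of cells \cite[Ch.~3]{vdD}. Cells are path connected, and the part of a cell where the first coordinate is less than a given number is a cell or is empty.
\end{itemize}

\section{First Order Control on Connected Matrix Lie Groups}

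\subsection{Problem Formulation}\label{sec:formulation}

The state and the reference obey
\[
\dot g_{ST}=g_{ST}(u+w),\qquad\dot g_{SD}=g_{SD}v,
\]
where $u\in\g$ is the input, $w\in\g$ is an unknown disturbance and $v\in\g$ is the known reference velocity. We abbreviate the configuration error $g_{TD}=g_{ST}^{-1}g_{SD}$ to $x$. The sensor reports $g_{ST}e^{-\nu}$ with unknown noise $\nu\in\g$. The true error $x$ and the measured error $y$ then satisfy
\begin{equation}\label{eq:error}
\dot x=-(u+w)x+xv,\qquad y=e^\nu x.
\end{equation}
The signals $v,w,\nu$ are piecewise continuous and right continuous. We set
\[
\delta=\sup_{t\ge0}\big(\|w\|+(1+\|v\|)\|\nu\|\big).
\]
The setting of \cite{PSS} is $\delta=0$, and the law studied there is
\begin{equation}\label{eq:old}
u=k\log x+\Ad_xv.
\end{equation}

\subsection{Proof of Local Robust Convergence}\label{sec:local}

We begin by aiming the law \eqref{eq:old} at an arbitrary point $q$ in place of $I$. The constants in the resulting estimate do not depend on $q$.

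\begin{lemma}\label{lem:local}
Let $q\in G$, $K(t)>0$ and
\begin{equation}\label{eq:law}
u=K\log(yq^{-1})+\Ad_yv.
\end{equation}
While $|xq^{-1}|\le3\rho$ and $\|\nu\|\le\rho$, the matrix $\zeta=\log(xq^{-1})$ satisfies, almost everywhere,
\[
\tfrac{d}{dt}\|\zeta\|\le-K\|\zeta\|+(4K+6\|\Ad_yv\|)\|\nu\|+2\|w\|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:error}, $\phi(\ad_\zeta)\dot\zeta=\dot xx^{-1}=-K\zeta-Z$, where
\[
Z=K\big(\log(e^\nu e^\zeta)-\zeta\big)+(\mathrm{id}-\Ad_{e^{-\nu}})\Ad_yv+w.
\]
Since $\phi(\ad_\zeta)\zeta=\zeta$, we get $\dot\zeta=-K\zeta-\phi(\ad_\zeta)^{-1}Z$. Now apply \eqref{eq:prod} and \eqref{eq:dexp}.
\end{proof}

\subsection{Proof of Global Robust Exponential Tracking}\label{sec:global}

A global estimate with one constant requires that every error can reach $I$ without growing by more than a fixed factor. The sets $\{x\in G:E(x)\le T\}$ can be disconnected and noncompact, and $G$ need not be algebraic, so this needs an argument. The idea is to absorb the oscillating directions of $G$ into a compact group.

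\begin{lemma}\label{lem:finite}
$C_G<\infty$.
\end{lemma}

\begin{proof}
Every subgroup of $A$ containing $[A,A]$ is normal. This applies to $G$ and to the closed group $L=[A,A]\mathcal K$. By (F1) and (F3), $L$ is semialgebraic and contains every compact subgroup of $A$.

Let $X_1,\dots,X_l$ be a basis of $\g$. By (F2), $e^{tX_i}$ and $e^{tX_i''}$ have the same image in the abelian group $A/L$. The elements $e^{tX_i}$ generate $G$, so
\[
G\mathcal K=GL=\exp(\R X_1'')\cdots\exp(\R X_l'')\,L.
\]
The entries of $e^{tX_i''}$ are linear combinations of functions $t^je^{\lambda t}$ with $\lambda$ real. Thus the closed connected group $G\mathcal K$ is definable.

Decompose $\{(\|z\|,z):z\in G\mathcal K\}$ into finitely many cells, and choose a point $(\|z_i\|,z_i)$ in each. By (F5), each $z$ is joined in $G\mathcal K$ to some $z_i$ through matrices of norm less than $1+\max(\|z\|,\|z_i\|)$. Join each $z_i$ to $I$ by a fixed path. Every $x\in G$ is then joined to $I$ by a path $\gamma$ in $G\mathcal K$ with $\|\gamma\|\le\|x\|+C$.

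Multiplication $G\rtimes\mathcal K\to G\mathcal K$ is a surjective homomorphism of Lie groups, and hence a fibre bundle. Lift the path as $\gamma=\gamma_1\gamma_2$, with $\gamma_1$ in $G$, $\gamma_2$ in $\mathcal K$ and $\gamma_1(0)=x$. Then $\|\gamma_1\|\le C(1+\|x\|)$. The path $\gamma_1$ ends in the compact set $G\cap\mathcal K$, on which $m$ is bounded by \eqref{eq:lip}. Hence $m(x)\le C(1+E(x))$.

Outside $\{|x|\le\rho\}$, the function $E$ is bounded away from zero. Inside this set, $m\le4E$ by \eqref{eq:comp}.
\end{proof}

Now fix the rate $k>0$ and the tolerance $\eta>0$. Choose $\epsilon$ with $(1+\epsilon)^7\le1+\eta$, then $\rho$ as above, and then $r\in(0,\rho/20)$ with
\begin{equation}\label{eq:r}
(e^{36r}-1)(1+4/\rho)\le\epsilon.
\end{equation}
Put $\alpha=4n^2+1$. We cover $G$ with waypoints, ordered so that moving down the order causes almost no avoidable overshoot.

\begin{lemma}\label{lem:net}
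There is a countable set $\mathcal Q\subset G$, with a well-ordering $\prec$ whose least element is $I$, such that:
\begin{enumerate}
\item each $x\in G$ has $|xq^{-1}|\le r$ for some $q\in\mathcal Q$;
\item $\Sigma=\sum_{q\in\mathcal Q}\mu(q)^{-\alpha}$ is finite;
\item each $q\ne I$ has $|qp^{-1}|\le3r$ for some $p\prec q$;
\item $p\preceq q$ implies $1+E(p)\le e^{2r}(1+m(q))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a maximal set $\mathcal Q\ni I$ whose distinct points satisfy $|pq^{-1}|>r$. Maximality gives 1). Distinct points have $E(pq^{-1})\ge1/C$, and so $\|p-q\|\ge1/(C\mu(q))$. Comparing volumes in $\R^{2n^2}$ shows that at most $CT^{4n^2}$ points have $\mu\le T$. This gives 2).

A \emph{chain} is a finite sequence in $\mathcal Q$ whose consecutive points satisfy $|pq^{-1}|\le3r$. Consider a path from $q$ to $I$. It is covered by the finitely many compact sets $\{x:|xp^{-1}|\le r\}$, $p\in\mathcal Q$, that meet it. By \eqref{eq:prod}, the centres of two intersecting sets can be consecutive in a chain. Since the path is connected, these centres contain a chain from $q$ to $I$.

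Let $\ell(q)$ be the least integer $j\ge0$ such that some chain from $q$ to $I$ lies in $\{1+E\le e^{jr}\}$. By \eqref{eq:lip} and the chains just constructed,
\[
1+E(q)\le e^{\ell(q)r}\le e^{2r}(1+m(q)).
\]
Order $\mathcal Q$ first by $\ell$, then by the length of a shortest chain realizing $\ell$, and then by a fixed enumeration. The second point of such a shortest chain gives 3), and the display gives 4).
\end{proof}

Put $a_I=\rho$, and $a_q=5r$ for $q\ne I$. The compact sets $\Omega_q=\{x:|xq^{-1}|\le a_q\}$ form a locally finite cover of $G$. Let $Q(x)$ be the least $q$ with $x\in\Omega_q$. Choose $\kappa$ so large that $\tau=44\Sigma/\kappa$ satisfies $e^{k\tau}\le1+\epsilon$.

The controller stores one waypoint $q\in\mathcal Q$ and applies \eqref{eq:law} with
\begin{equation}\label{eq:gain}
K=\begin{cases}k,&q=I,\\ \kappa\mu(q)^\alpha+\|\Ad_yv\|,&q\ne I.\end{cases}
\end{equation}
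It replaces $q$ by $Q(y)$ as soon as
\begin{equation}\label{eq:switch}
Q(y)\prec q\quad\text{or}\quad|yq^{-1}|\ge2a_q.
\end{equation}
We call a switch a \emph{descent} if the first condition holds, and a \emph{reset} otherwise. We take $q(t)$ right continuous. Finally, set
\[
\nu_0=r/100,\quad c_0=4+12/k,\quad\delta_0=\min(\kappa r/8,\rho/c_0).
\]

\begin{theorem}\label{thm:main}
Let $G$ be a connected matrix Lie group and let $k,\eta>0$. There is a constant $C$ with the following property. Take any initial error, any initial waypoint, and any signals $v,w,\nu$ with $\|\nu\|\le\nu_0$ and $\delta<\infty$. Then the controller \eqref{eq:law}, \eqref{eq:gain}, \eqref{eq:switch} produces a unique solution on $[0,\infty)$, with finitely many switches in bounded intervals, and
\begin{equation}\label{eq:main}
\begin{split}
E(x(t))&\le(1+\eta)e^{-kt}m(x(0))+C\delta\\
&\le(1+\eta)C_G\,e^{-kt}E(x(0))+C\delta,
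\end{split}
\end{equation}
where $C_G<\infty$. In addition:
\begin{enumerate}
\item $\|u\|\le C\mu(x)^\alpha(1+\|v\|)$.
\item If $\nu=0$, $\delta\le\delta_0$ and $q(0)=Q(x(0))$, then $q(t)=Q(x(t))$ for all $t$. The controller is then a static feedback, equal to \eqref{eq:old} near $I$.
\item No controller achieves either bound in \eqref{eq:main} with $1+\eta$ replaced by a number less than $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\zeta=\log(xq^{-1})$. By \eqref{eq:prod}, $\|\zeta\|$ and $|yq^{-1}|$ differ by at most $2\nu_0$. So Lemma \ref{lem:local} applies between switches.

\emph{Step 1: motion between switches.} If $q=I$, then $\|\Ad_yv\|\le2\|v\|$, and
\begin{equation}\label{eq:terminal}
\tfrac d{dt}\|\zeta\|\le-k(\|\zeta\|-c_0\delta).
\end{equation}
Suppose $q\ne I$. Then $|y|>\rho$, since otherwise $Q(y)=I$. Also $|yq^{-1}|>r$. Otherwise the point $p\prec q$ of Lemma \ref{lem:net} would have $|yp^{-1}|\le5r$ by \eqref{eq:prod}, forcing a descent. Thus $r-2\nu_0\le\|\zeta\|\le11r$. Since $K\ge\|\Ad_yv\|$,
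\begin{equation}\label{eq:way}
\tfrac d{dt}\|\zeta\|\le-K(\|\zeta\|-10\nu_0)+2\delta\le-\tfrac12Kr+2\delta.
\end{equation}
Call $q$ \emph{strong} if $q\ne I$ and $\kappa r\mu(q)\ge8\delta$. At a strong waypoint, $\|\zeta\|$ decreases at speed at least $\kappa r\mu(q)^\alpha/4$. A stay there lasts at most $44/(\kappa\mu(q)^\alpha)$.

\emph{Step 2: existence.} For fixed $q$, the set of $y$ that trigger no switch is open. It contains the current $y$ just after a switch to $q$. Between switches, the equation is locally Lipschitz and $x$ stays in a compact set. As $\nu$ is right continuous, the solution continues uniquely for a positive time, either forever or to a well defined next switch.

Just after a switch, $\|\zeta\|\le a_q+2\nu_0$. A reset requires $\|\zeta\|\ge2a_q-2\nu_0$, which is an increase of at least $4r$. By \eqref{eq:terminal} and \eqref{eq:way}, $\|\zeta\|$ grows at speed at most $kc_0\delta$. So a bounded interval contains finitely many resets. An infinite run of descents is impossible in a well-ordered set. Hence switches do not accumulate.

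\emph{Step 3: runs of strong waypoints.} Suppose that $q$ is strong throughout a nonempty interval $[t_0,t)$. We claim that
\begin{equation}\label{eq:run}
t-t_0\le2\tau,\qquad E(x(t))\le(1+\epsilon)m(x(t_0)).
\end{equation}
Let $t_1$ be the first switch in $(t_0,t)$. Since $\|\zeta\|$ decreases during each stay, all later switches in this interval are descents. No waypoint is therefore used twice after $t_1$. Both $t_1-t_0$ and $t-t_1$ are at most $\tau$ by Step 1.

The points $x(t_0)$ and $x(t_1)$ are within $11r$ of $q(t_0)$, and $x(t_1)$ is within $6r$ of $q(t_1)$. The point $x(t)$ is within $6r$ of some $p\preceq q(t_1)$. Therefore \eqref{eq:lip} and part 4) of Lemma \ref{lem:net} give
\[
1+E(x(t))\le e^{36r}(1+m(x(t_0))).
\]
If there is no switch in $(t_0,t)$, the same bounds hold with $\tau$ and $e^{22r}$. Finally, $|y(t_0)|>\rho$ gives $|x(t_0)|\ge\rho/2$, so $m(x(t_0))\ge\rho/4$. Now \eqref{eq:r} yields \eqref{eq:run}.

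\emph{Step 4: the case $\delta\le\delta_0$.} Every $q\ne I$ is strong. After a switch to $I$, \eqref{eq:terminal} keeps $\|\zeta\|\le\rho+2\nu_0$, so no further switch occurs. The solution therefore has at most three phases: first $q=I$, then $q\ne I$, and then $q=I$ forever. If $q=I$ on $[t',t)$, then \eqref{eq:comp} and \eqref{eq:terminal} give
\[
m(x(t))\le(1+\epsilon)^2e^{-k(t-t')}E(x(t'))+2c_0\delta.
\]
In the middle phase, which starts at some $t_0$, \eqref{eq:run} gives
\[
E(x(t))\le(1+\epsilon)^3e^{-k(t-t_0)}m(x(t_0)).
\]
Composing these estimates proves \eqref{eq:main}, because $(1+\epsilon)^7\le1+\eta$.

\emph{Step 5: the case $\delta>\delta_0$.} Whenever $q$ is not strong, $\mu(x)\le2\mu(q)\le2\delta/\delta_0$. Lemma \ref{lem:finite} then gives
\[
E(x)\le m(x)\le4\sqrt n\,C_G\,\delta/\delta_0.
\]
If $q(t)$ is strong, let $t_0$ be the earliest time such that $q$ is strong on $[t_0,t]$. If $t_0>0$, the last display holds at $t_0$ by continuity, and \eqref{eq:run} gives $E(x(t))\le C\delta$. If $t_0=0$, then \eqref{eq:run} gives $E(x(t))\le(1+\epsilon)^3e^{-kt}m(x(0))$. This proves \eqref{eq:main}.

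\emph{Step 6: the remaining claims.} Part 1) follows from $\mu(q),\mu(y)\le2\mu(x)$ and $\|\Ad_yv\|\le\mu(y)^2\|v\|$. In part 2), Step 1 keeps $x$ in $\Omega_q$, so $Q(x)\preceq q$, while \eqref{eq:switch} excludes $Q(x)\prec q$. For part 3), take $\delta=0$. A trajectory that tends to $I$ traces a path to $I$, so $\sup_tE(x(t))\ge m(x(0))$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The controller only takes logarithms of matrices near $I$. It passes from waypoint to waypoint, staying almost as low as the lowest route to the identity, and then finishes with \eqref{eq:old}. The price of a small $\eta$ is a large $\kappa$ and a small noise margin $\nu_0$. Some growth of the input cannot be avoided. On $GL(n,\mathbb C)$ with $v=w=0$, the estimate \eqref{eq:main} forces initial errors near the zero matrix to change $\log|\det x|$ by an arbitrarily large amount in bounded time.

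Theorem \ref{thm:main} says more than \cite{PSS} even when the exponential map is onto. The next result does not contradict that paper, which bounds $\|\log x\|$ without disturbances.

\begin{proposition}\label{prop:fragile}
Use \eqref{eq:old} on $GL(2,\mathbb C)$, with the principal logarithm and $v=\nu=0$.
\begin{enumerate}
\item For $w=0$, the peak error is unbounded over a bounded set of initial errors.
\item For every $\varepsilon>0$, there are an initial error and a disturbance with $\|w(t)\|\le\varepsilon e^{-kt}$ such that $\|x(t)\|\ge e^{kt}\|x(0)\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\theta\in(\pi/2,\pi)$, put
\[
J=\begin{bmatrix}0&-1/\sin\theta\\ \sin\theta&0\end{bmatrix}.
\]
The entries of $x(0)=e^{\theta J}=\cos\theta\,I+\sin\theta\,J$ lie in $[-1,1]$. The solution $\exp(e^{-kt}\theta J)$ passes through $J$, which is unbounded as $\theta\to\pi$. This proves 1).

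For 2), consider the surface of real matrices with determinant $1$ and trace $-1$. On it, $Y=x+I/2$ is trace free, $\|Y\|^2\ge2\det Y=3/2$, and $\log x=\beta Y$ with $\beta=4\pi/(3\sqrt3)>2$. Since $x^2=-x-I$, the closed loop is
\[
\dot x=k\beta(x/2+I)-wx.
\]
Choose $w=\frac32k\beta\,Y^T/\|Y\|^2$. Then $\tr w=0$ and $\tr\dot x=0$, so the surface is invariant. Also $\|wx\|\le Ck$, so solutions exist for all time. When $\|x\|$ is large,
\[
\tfrac d{dt}\|x\|\ge\tfrac12k\beta\|x\|-Ck\ge k\|x\|.
\]
Hence $\|w(t)\|\le Cke^{-kt}/\|x(0)\|$ for large $\|x(0)\|$. The surface is unbounded, so 2) follows.
\end{proof}

\subsection{Proof of Convergence for a Sampled Control Law}\label{sec:discrete}

Now let $u$ and $v$ take constant values $u_j$ and $v_j$ on $[j\Delta t,(j+1)\Delta t)$. Write $x_j$ and $y_j$ for the true and measured errors at time $j\Delta t$. Fast switching is no longer available. The controller must make long moves, and these amplify the perturbations. We control this effect by treating the unipotent part of $G$ separately.

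After a unitary change of basis, $G$ is block upper triangular with irreducible diagonal blocks. Let $\mathcal T_i$ be the space of matrices whose $(a,a')$ blocks vanish for $a'-a<i$. Put $\mathfrak n=\g\cap\mathcal T_1$. Then $N=\exp\mathfrak n$ is a normal unipotent real algebraic subgroup. Bars denote images in $\bar G=G/N$ and in $\bar\g=\g/\mathfrak n$. The diagonal blocks of $x$ depend only on $\bar x$. Fix a linear right inverse $\sigma:\bar\g\to\g$ of the projection.

The algebra $\bar\g$ acts faithfully on a sum of irreducible blocks, so it is reductive. The semisimple subgroup $S$ of $\bar G$ is the image of a Levi subgroup of the linear group $G$, so it has finite centre. Write the connected centre of $\bar G$ as $W\times\mathbb T$, with $W$ a vector group and $\mathbb T$ a torus. The kernel of $W\times\mathbb T\times S\to\bar G$ injects into the centre of $S$. It is therefore finite and has trivial $W$ component. Thus $\bar G=W\times H$ with $H=\mathbb TS$.

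By the Cartan decomposition \cite[Ch.~VI]{Helgason}, there are a compact subgroup $\mathcal K_H\subset H$ and a subspace $\mathfrak p\subset\operatorname{Lie}S$ such that each $\bar x$ is uniquely
\[
\bar x=e^{\chi(x)}e^{P(x)}c,
\]
with $\chi(x)\in\operatorname{Lie}W$, $P(x)\in\mathfrak p$ and $c\in\mathcal K_H$. The map $\chi$ is a homomorphism. For a suitable inner product on $\bar\g$, the number $D(x)=\|P(x)\|$ is the distance by which $\bar x$ moves the base point of the symmetric space $H/\mathcal K_H$. In particular $D(xx')\le D(x)+D(x')$.

\begin{lemma}\label{lem:size}
Let $x\in G$ and $M=2\mu(x)$. Then $D(x)\le C\log M$ and $\|\chi(x)\|\le M^C$. The diagonal blocks of $\sigma\chi(x)$ are scalars whose real parts lie in $[-\log M,\log M]$.
\end{lemma}

\begin{proof}
The map $\Ad_{\bar x}=e^{\ad_P}\Ad_c$ has norm at most $CM^2$. The map $\ad_P$ has a real eigenvalue at least $\|P\|/C$. This gives the first bound.

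The diagonal blocks of $\sigma\chi(x)$ are scalar by Schur's lemma. The modulus of the determinant of a diagonal block is a homomorphism that is trivial on $H$. For a block of size $n_a$, its value at $x$ lies in $[M^{-n_a},M^{n_a}]$. This bounds the real parts.

Take $\psi$ from (F4) and put $B=d\psi(\chi(x))$. We have $\mu(\psi(x))\le M^C$, so the bound on $P$ gives $\mu(e^B)\le M^C$. The matrices in $d\psi(\operatorname{Lie}W)$ commute. Hence $B=B_1+B_2+B_3$ with commuting terms that are linear in $\chi$, where $B_3$ is nilpotent and, in a fixed basis, $B_1$ is imaginary diagonal and $B_2$ is real diagonal.

The eigenvalues of $e^B$ give $\|B_2\|\le C\log M$, so $\|e^{B_3}\|\le M^C$. As $B_3$ is a fixed polynomial in $e^{B_3}$, also $\|B_3\|\le M^C$. Finally, $\chi\mapsto(B_2,B_3)$ is injective. Otherwise the closed embedding $\psi$ would send a line of $W$ into a compact set.
\end{proof}

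For $R\ge1$ and $X\in\mathcal T_0$, let $\|X\|_R$ be the Frobenius norm after the $(a,a')$ block has been divided by $R^{a'-a}$. This rescaling is a conjugation. So $\|\cdot\|_R$ is a submultiplicative Euclidean norm, and $\|X\|_R\le\|X\|\le R^n\|X\|_R$. The next lemma lifts logarithms from $\bar G$ to $G$, uniformly in $R$.

\begin{lemma}\label{lem:lift}
The characteristic polynomial of $\ad_u$ depends only on $\bar u$. Let $\mathcal U\subset\bar\g$ be compact, with every element of $\sigma\mathcal U$ nonresonant. For each $b_1$ there is $b_2$, independent of $R\ge1$, with the following property. If $z\in G$, $\bar z\in\exp\mathcal U$ and $\|z\|_R\le b_1$, then $z=e^u$ for some $u\in\g$ with $\bar u\in\mathcal U$ and $\|u\|_R\le b_2$.
\end{lemma}

\begin{proof}
The spaces $\g\cap\mathcal T_i$ are ideals, and $\mathfrak n$ acts trivially on their successive quotients. This proves the first claim.

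Start from $u=\sigma U$, where $U\in\mathcal U$ and $e^U=\bar z$. Then $ze^{-u}=e^Z$ with $Z\in\g\cap\mathcal T_i$ and $i=1$. Put $Y=\phi(\ad_u)^{-1}Z\in\g\cap\mathcal T_i$. Every product containing $Y$ twice lies in $\mathcal T_{2i}$, so
\[
e^{u+Y}e^{-u}\equiv I+\phi(\ad_u)Y\equiv e^Z\pmod{\mathcal T_{2i}}.
\]
Replacing $u$ by $u+Y$ therefore doubles $i$ and keeps $\bar u=U$. After at most $n$ such Newton steps, $Z=0$.

Each step preserves boundedness in $\|\cdot\|_R$, uniformly in $R$. Indeed, $Z$ is a fixed polynomial in $ze^{-u}$. The operator $\phi(\ad_u)$ is bounded on the Euclidean space $(\g,\|\cdot\|_R)$, and its determinant is bounded away from zero by the first claim. Its inverse is thus bounded as well.
\end{proof}

\begin{theorem}\label{thm:sampled}
Let $G$ be a connected matrix Lie group, let $\Delta t>0$, and let $\mathcal V\subset\g$ be nonempty and compact. The following are equivalent.
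\begin{itemize}
\item[(a)] $\Delta t\,v$ is nonresonant for every $v\in\mathcal V$.
\item[(b)] For each constant reference velocity $v\in\mathcal V$, with $w=0$, there are $C,k>0$ such that each $x(0)$ near $I$ admits a held input with $E(x(t))\le Ce^{-kt}E(x(0))$ for all real $t\ge0$.
\item[(c)] There are a static feedback $u_j=u(y_j,v_j)$ and constants $C,\delta_1>0$ such that
\[
E(x(t))\le M^{C(1+k)}e^{-kt}E(x(0))+C\delta
\]
for all $x(0)\in G$, all sequences $v_j\in\mathcal V$, all perturbations with $\delta\le\delta_1$, and all real $t\ge0$ and $k>0$. Here $M=2\mu(x(0))$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale time so that $\Delta t=1$. Clearly (c) implies (b).

\emph{(b) implies (a).} Put $\xi_j=\log x_j$ and $\varepsilon_j=e^{-kj}\|\xi_0\|$. For $s\in[0,1]$,
\[
e^{su_j}=x_je^{sv}x(j+s)^{-1}=e^{sv}+O(\varepsilon_j).
\]
Fix $s_0\in(0,1]$ with $s_0\|v\|\le\rho$. For small $\xi_0$, we have $|e^{su_j}|\le2\rho$ on $[0,s_0]$. By continuity in $s$, this forces $s_0u_j=\log e^{s_0u_j}$. Hence $u_j=v+O(\varepsilon_j)$. Expanding the displayed identity at $s=1$ now gives
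\[
\phi(\ad_v)(u_j-v)=\xi_j-\Ad_{e^v}\xi_{j+1}+O(\varepsilon_j^2).
\]
Let $\lambda$ be a linear functional with $\lambda\circ\phi(\ad_v)=0$. Since $e^z-1=\phi(z)z$, it satisfies $\lambda\circ\Ad_{e^v}=\lambda$. So $\lambda(\xi_j)-\lambda(\xi_{j+1})=O(\varepsilon_j^2)$. Summing gives $\lambda(\xi_0)=O(\|\xi_0\|^2)$ for all small $\xi_0$. Thus $\lambda=0$, and $\phi(\ad_v)$ is invertible.

\emph{(a) implies (c).} All design constants are chosen first, and $\delta_1$ last. Drop the index $j$ and write $y^+=y_{j+1}$. Over one period, let $\dot\Gamma=\Gamma(u+w)$ with $\Gamma(0)=I$. Then
\begin{equation}\label{eq:step}
x(j+s)=\Gamma(s)^{-1}e^{-\nu(j)}ye^{sv},\qquad y^+=\Pi e^{-u}ye^v,
\end{equation}
where $\Pi=e^{\nu(j+1)}\Gamma(1)^{-1}e^{-\nu(j)}e^u$. Let $d$ denote distance from the identity in a right-invariant Riemannian metric on $\bar G$.

Since $\chi$ is a homomorphism, $\|\chi(\Pi)\|\le C\delta$ for every $u$. Gronwall's inequality gives three more estimates:
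\begin{itemize}
\item $D(\Pi)\le C\delta$ if the $\operatorname{Lie}H$ part of $\bar u$ is bounded;
\item $d(\bar\Pi)\le C\delta$ if $\bar u$ is bounded;
\item $\|\Pi-I\|_R\le C\delta$ and $\|\Gamma(s)^{-1}\|_R\le C$ if $\|u\|_R$ is bounded.
\end{itemize}
The last constants do not depend on $R$, because $\|w\|_R,\|\nu\|_R\le\delta$.

Put $b=1+\max_{v\in\mathcal V}(\|\chi(e^v)\|+D(e^v))$. Let $\mathcal B$ be a closed ball of positive radius about the identity of $\bar G$ that contains the compact set $\{\|\chi\|\le b,\ D\le b\}$. The feedback has three zones.

\emph{Near zone: $E(y)\le\theta_1$.} Choose $\theta_1>0$ so small that $\bar y\in\mathcal B$ here, and that $e^u=ye^v$ has a solution with $\|u-v\|\le CE(y)$ for all $v\in\mathcal V$. This is possible by (a), compactness and the inverse function theorem. Apply this input. By \eqref{eq:step}, $E(x)\le C(E(y)+\delta)$ during the period, and $E(y^+)\le C\delta\le\theta_1$. So the near zone is never left, and $E(x)\le C\delta$ after one period in it.

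\emph{Far zone: $\bar y\notin\mathcal B$.} Let $\tilde P$ be $P(y)$, shortened to length $b+1$ if it is longer. Apply $u=\sigma(\chi(y)+\tilde P)$. Then $\chi(e^{-u}y)=0$ and $D(e^{-u}y)=\max(D(y)-b-1,0)$. For small $\delta_1$, it follows that
\[
\|\chi(y^+)\|\le b,\qquad D(y^+)\le\max(D(y)-1,b).
\]
By Lemma \ref{lem:size}, a solution that starts in this zone leaves it within $C\log M$ periods.

Only the first of these inputs can be large. For it, Lemma \ref{lem:size} gives $\|u\|\le M^C$. Each diagonal block of $u+w$ is a bounded matrix plus a scalar with real part $O(\log M)$. The transition matrices of the block diagonal part are therefore bounded by $M^C$ in both time directions. The variation of constants series in the strictly upper part stops after $n$ terms, so $\mu(\Gamma(s))\le M^C$. Each later period multiplies $\mu(x)$ by at most a constant. Hence $\mu(x)\le M^C$ until the zone is left.

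\emph{Middle zone: all other $y$.} The set
\[
\mathcal U_0=\{\Ad_{\bar y}\bar v:\bar y\in\mathcal B,\ v\in\mathcal V\}
\]
is compact. By (a) and the first claim of Lemma \ref{lem:lift}, its lifts are nonresonant. Choose a compact neighbourhood $\mathcal U$ of $\mathcal U_0$ with the same property. The exponential map of $\bar G$ is a local diffeomorphism there, so $\exp\mathcal U$ is a neighbourhood of the compact set $\exp\mathcal U_0$. Choose $\theta>0$, less than the radius of $\mathcal B$, such that $e^U\bar z\in\exp\mathcal U$ whenever $U\in\mathcal U_0$ and $d(\bar z)\le\theta$.

On a shortest geodesic from $\bar y$ to the identity, take the point $\bar h$ with
\[
d(\bar y\bar h^{-1})\le\theta,\qquad d(\bar h)=\max(d(\bar y)-\theta,0).
\]
Lift it to a point $h$ of a fixed compact subset of $G$, with $h=I$ if $\bar h$ is the identity. Let $\Lambda-1$ bound the norms of all these lifts.

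Let $R=R(y)$ be the least $R\ge1$ for which the strictly upper part of $y$ has $\|\cdot\|_R\le\Lambda$. Then $R\le\max(1,\|y\|)$. The diagonal blocks of $y$ are bounded because $\bar y\in\mathcal B$, so $\|y\|_R\le C$. The matrix $z=ye^vh^{-1}$ thus has $\|z\|_R\le C$ and
\[
\bar z=e^{\Ad_{\bar y}\bar v}\,\bar y\bar h^{-1}\in\exp\mathcal U.
\]
Apply the input $u$ that Lemma \ref{lem:lift} provides. Then $y^+=\Pi h$, so $\|y^+-h\|_R\le C\delta$. With $R'=\max(1,R/2)$ and small $\delta_1$, this gives $\|y^+-h\|_{R'}\le2^nC\delta\le1$. Consequently
\[
R(y^+)\le R',\qquad d(\bar y^+)\le\max(d(\bar y)-\theta/2,\theta/2).
\]
The solution never returns to the far zone. It enters the middle zone with $R\le M^C$, and \eqref{eq:step} gives $\|x\|\le CR^n\le M^C$ while it stays there. Unless it has already reached the near zone, it has $R=1$ and $h=I$ after $C\log M$ periods. Then $E(y^+)\le C\delta\le\theta_1$.

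\emph{Conclusion.} If $y_0$ is outside the near zone, then $E(x(0))\ge\theta_1/2$ for small $\delta_1$. In every case, therefore, $E(x(t))\le M^CE(x(0))+C\delta$ up to time $C\log M$, and $E(x(t))\le C\delta$ afterwards. This implies (c) for every $k>0$.
\end{proof}

The discrete time theorem of \cite{PSS} looks only at the sampling instants. In that setting, with unrestricted reference velocities, a weaker form of its surjectivity hypothesis is exactly what is needed.

\begin{theorem}\label{thm:dense}
Let $G$ be a connected matrix Lie group, let $\Delta t>0$ and $w=\nu=0$, and allow all sequences $v_j\in\g$. Let $\gamma\in(0,1)$.
\begin{enumerate}
\item If $\exp\g$ is dense in $G$, some static feedback gives $E(x_{j+1})\le\gamma E(x_j)$ on all of $G$.
\item Otherwise, for every $C$ there are errors $x_0$ arbitrarily near $I$, and references, for which no input sequence gives $E(x_j)\le C\gamma^jE(x_0)$ for all $j$.
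\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Delta t=1$, so that $e^{u_j}=x_je^{v_j}x_{j+1}^{-1}$. For 1), put $u_j=v_j$ if $x_j=I$. Otherwise choose $e^{u_j}$ close enough to $x_je^{v_j}$.

For 2), let $\mathcal F\ne G$ be the closure of $\exp\g$. It has a boundary point because $G$ is connected. In a chart about that point, take a nearby point outside $\mathcal F$ and a point $z\in\mathcal F$ closest to it. The squared distance from the outside point, minus its value at $z$, is a smooth function $f$. It satisfies $f(z)=0$, $df_z\ne0$, and $f\ge0$ on $\mathcal F$ near $z$.

Put $\lambda(X)=df_z(Xz)$. The set $\mathcal F$ is invariant under conjugation, so $f(e^{sX}ze^{-sX})$ has a local minimum at $s=0$. Hence $\lambda\circ\Ad_z=\lambda$.

Fix $X$ with $\lambda(X)=-1$. Take $x_0=e^{\varepsilon X}$, and choose $v_j$ with $\|e^{v_j}-z\|\le\varepsilon^2\gamma^{2j}$. If the stated bound held, then $\xi_j=\log x_j$ would satisfy
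\[
0\le f(e^{u_j})=\lambda(\xi_j)-\lambda(\xi_{j+1})+O(\varepsilon^2\gamma^{2j}).
\]
Summing gives $0\le-\varepsilon+O(\varepsilon^2)$, which is false for small $\varepsilon>0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Exponential Tracking in $GL_0(n,\R)$ and $GL(n,\mathbb C)$}

Here $GL_0(n,\R)$ is the group of real matrices with positive determinant. In either group, write $x=e^XP$, with $P$ positive definite and $X\in\g$ skew-Hermitian with spectrum in $i[-\pi,\pi]$. The Hermitian part of $e^{sX}$ increases in the semidefinite order as $s$ goes from $1$ to $0$. So
\[
E(e^{sX}P)^2=\|P\|^2+n-2\operatorname{Re}\tr(e^{sX}P)
\]
does not increase along this path. Following it by the segment from $P$ to $I$ shows that $C_G=1$. Theorem \ref{thm:main} then gives
\[
\|x(t)-I\|\le(1+\eta)e^{-kt}\|x(0)-I\|+C\delta
\]
from every initial error.

For $GL_0(4,\R)$, which is simulated in \cite{PSS}, this includes the open set of matrices with a simple negative eigenvalue. These matrices have no real logarithm, so \eqref{eq:old} is undefined on them. The same open set puts this group in case 2) of Theorem \ref{thm:dense}.

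\subsection{Exponential Tracking in $SU(n)$}

For $x=e^{2\pi i/n}I$ and $X\in\mathfrak{su}(n)$,
\[
E(xe^X)^2=E(x)^2+\cos(2\pi/n)\|X\|^2+O(\|X\|^3).
\]
If $n\ge5$, then $x$ is a strict local minimum of $E$, so $m(x)>E(x)$. Thus $C_G>1$, and every controller that converges from this state must overshoot.

\subsection{Sampled Tracking in $SE(3)$}

Shrinking first the translation and then the rotation angle shows that $C_G=1$. If $v$ has angular velocity $\omega$, the eigenvalues of $\ad_v$ are $0$ and $\pm i\|\omega\|_2$. Condition (a) of Theorem \ref{thm:sampled} therefore says that no allowed velocity makes a nonzero whole number of turns in one period. The bound on the translational speed may be arbitrarily large.

\section{Conclusion}

For fully actuated first order systems on a matrix Lie group, connectedness is the only requirement for robust global exponential tracking in continuous time. The infimum of the achievable overshoot constants is the finite number $C_G$. With held inputs and a compact set of reference velocities, the only further obstruction is resonance with the sampling period.

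The proofs have limits. Lemma \ref{lem:finite} gives no explicit bound on $C_G$ for a general group, and we have not optimized the gain exponent $4n^2+1$. The sampled controller has polynomial overshoot and tolerates only small perturbations. Finding the least gain compatible with \eqref{eq:main}, and extending that estimate to second order systems, remain open.

\end{document}
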